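\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Fd}[1]{\mathcal{F}_{\mathrm{den},#1}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Continuity of IV Sensitivity Analyses\\ without Intersection Theorems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity analyses for instrumental variables track an identified set as exclusion and exogeneity are relaxed. Diegert, Masten, and Poirier (2026) characterize this set, show that there is a smallest relaxation at which it is nonempty, and prove that it is continuous under an interior condition. This paper gives one short, elementary proof for both continuous and binary outcomes. A compact graph and an explicit convex combination replace the theorems on intersections and products of correspondences used in the original proof. The argument needs only an interior point relative to the class of admissible densities. With binary outcomes, it needs no interior condition.
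\end{abstract}

\noindent\textbf{JEL classification:} C14, C21, C26, C61

\medskip
\noindent\textbf{Keywords:} Instrumental Variables, Partial Identification, Falsification, Continuous Correspondences

\section{Introduction}

Researchers who use an instrumental variable (IV) are seldom sure that it is both excluded and exogenous. One response is to weaken these assumptions gradually and report what the data imply at each stage. Such a report is easier to interpret if a small change in the assumptions cannot make the conclusions jump.

\citet[henceforth DMP]{DMP2026} provide this guarantee for a general family of relaxations indexed by $\theta\in[0,1]$. Their main result, Theorem 2, concerns continuous outcomes and makes three claims. The identified set for the potential outcome densities is the intersection of a set determined by the data with a set determined by $\theta$. It is nonempty exactly on an interval $[\underline\theta,1]$. Under an interior condition, it is continuous on that interval. Their Theorem 1, proved separately, is the analog for binary outcomes.

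We prove both theorems with one direct argument. The graph of the identified set is compact, which gives $\underline\theta$ and upper hemicontinuity together. Since the sets are nested, all that remains is to approximate densities that are feasible at $\theta$ by densities that are feasible below $\theta$. We do this in two moves. Shrinking the two conditional densities toward their average lowers the required value of $\theta$. Mixing in an interior point keeps them consistent with the data.

The proof uses only basic facts about convexity and compactness. It also strengthens the results in two ways. First, the interior may be taken relative to the admissible densities. This matters because a set of densities has empty interior in the space of bounded functions. Second, the interior condition can be deleted when the outcome is binary.

After a discussion of earlier work, Section \ref{sec:model} sets up the model and Section \ref{sec:results} states and explains the results. Section \ref{sec:conclusion} concludes. Complete proofs are in Appendix \ref{app:proofs}.

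\subsubsection*{Related Literature}

The model and the main theorem are due to DMP, whose paper supersedes Section 5 of \citet{MP2020}. Their relaxations include IV versions of those in \citet{Tan2006}, \citet{KlineSantos2013}, and \citet{MP2018}. The number $\underline\theta$ is the falsification point of \citet{MP2021}. For other recent IV sensitivity analyses, see \citet{Duarte2026}, \citet{OT2026}, and \citet{Picchetti2026}. We know of no earlier proof of DMP's theorem besides their own.

For the identification claim we use the same construction as DMP, which fills in the distribution of the unobserved potential outcome. It goes back to \citet{Manski1990,Manski2003}; also see \citet{Kitagawa2021}. Our simplification concerns the other two claims.

For those claims, DMP invoke intersection and product theorems from \citet[Chapter 17]{AB2006}. Their key step is Theorem B of \citet{LS1985}, on the lower semicontinuity of an intersection of convex-valued correspondences in a normed space. \citet[Section 4]{Spakowski2002} shows what such a theorem rests on: a uniform inner approximation of convex bodies and a cancellation law for Minkowski sums. None of these results is used here.

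Two ingredients of our argument are borrowed. Mixing with an interior point is classical; see \citet[Theorem 6.1]{Rockafellar1970} and \citet{Hogan1973}. Shrinking a pair toward its average appears in the proofs of DMP's Lemmas 2 and 3, where it verifies that two particular binary sensitivity models are continuous. Lemma \ref{lem:shrink} below goes in the opposite direction: in every continuous sensitivity model of their class, shrinking strictly lowers $\theta$. We have not seen this lemma elsewhere.

\section{Sensitivity Analysis with Binary or Continuous Outcomes}\label{sec:model}

This section restates DMP's framework in notation that covers both types of outcome.

\subsection{Model and Assumptions}

The treatment $X$ and the instrument $Z$ take values in $\{0,1\}$. Potential outcomes are $Y(x,z)$. Write $Y(x)\coloneqq Y(x,Z)$, so that the observed outcome is $Y=Y(X)$. The distribution of $(Y,X,Z)$ is known. Let $\pi(x\mid z)\coloneqq\Prob(X=x\mid Z=z)$.

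\begin{assumption}\label{as:nontrivial}
$\Prob(Z=1)$ and all four probabilities $\pi(x\mid z)$ lie in $(0,1)$.
\end{assumption}

For continuous outcomes, let $\cY_x$ be a compact interval and let $\mu$ be Lebesgue measure. For binary outcomes, let $\cY_x=\{0,1\}$ and let $\mu$ be counting measure. Functions on $\cY_x$ carry the supremum norm.

\begin{assumption}\label{as:densities}
For all $x,x',z$, the distribution of $Y(x)$ given $(X,Z)=(x',z)$ is concentrated on $\cY_x$ and has a $\mu$-density.\footnote{We read DMP's phrase ``supported on'' in this sense. Their sharpness construction requires it, since the counterfactual densities it produces may vanish on part of $\cY_x$.} The distribution of $Y(x)$ given $Z=z$ has a density in
\[
 \Fd{x}\coloneqq\Big\{h\in\mathcal F_x: h\ge0,\ \int_{\cY_x}h\,d\mu=1\Big\},
\]
where $\mathcal F_x$ is a compact convex set of bounded functions on $\cY_x$.
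\end{assumption}

For binary outcomes we let $\mathcal F_x$ contain every function from $\{0,1\}$ to $[0,1]$. Assumption \ref{as:densities} then holds automatically, and $h\mapsto h(1)$ identifies $\Fd{x}$ with $[0,1]$.

The parameter of interest is $\bff_Y\coloneqq(\bff_Y(0),\bff_Y(1))$, where $\bff_Y(x)\in\Fd{x}^2$ is the pair of densities of $Y(x)$ given $Z=0$ and given $Z=1$. The data enter through
\[
 g_{xz}\coloneqq\pi(x\mid z)\,f_{Y\mid X,Z}(\cdot\mid x,z)
\]
and the sets
\[
 \cH_x\coloneqq\{(f_0,f_1)\in\Fd{x}^2: f_z\ge g_{xz}\ \ \mu\text{-a.e.\ for }z=0,1\}.
\]

In the binary case DMP also assume that $Z$ is either exogenous or weakly excluded. Weak exclusion means that $Y(x,0)$ and $Y(x,1)$ have the same distribution given $Z$. Our results hold with or without this assumption, because the distributions we construct satisfy $Y(x,0)=Y(x,1)$.

\subsection{The Sensitivity Model}

Let $C$ be a correspondence from an interval into a compact metric space, with nonempty closed values. In this setting, upper hemicontinuity (uhc) means that the graph of $C$ is closed. Lower hemicontinuity (lhc) means that $\dist(\bff,C(\theta_n))\to0$ whenever $\theta_n\to\theta$ and $\bff\in C(\theta)$. Continuity means that both hold.

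Let $T_x=\cY_x$ for continuous outcomes and $T_x=\{1\}$ for binary outcomes.

\begin{assumption}[Sensitivity Model]\label{as:model}
For a given $\theta\in[0,1]$, $\bff_Y\in\cA_0(\theta)\times\cA_1(\theta)$. Each correspondence $\cA_x:[0,1]\rightrightarrows\Fd{x}^2$ has the following properties.
\begin{enumerate}
\item (Spanning) $\cA_x(0)=\{(h,h):h\in\Fd{x}\}$ and $\cA_x(1)=\Fd{x}^2$.
\item (Monotonicity) If $\eta\le\theta$, then $\cA_x(\eta)\subseteq\cA_x(\theta)$.
\item (Linearity) For each $\theta$ there are a matrix $A_x(\theta)$ and a vector $a_x(\theta)$ such that
\[
 \cA_x(\theta)=\{\bff\in\Fd{x}^2: A_x(\theta)\bff(y)\le a_x(\theta)\text{ for all }y\in T_x\}.
\]
\item (Continuity) $\cA_x$ is continuous.
\end{enumerate}
\end{assumption}

For continuous outcomes this is DMP's Assumption 8, with part 3 written in the form they give just after it. For binary outcomes, part 3 says that $\cA_x(\theta)$ is a convex polytope in $[0,1]^2$, and we recover their Assumption 3. The coefficients need not be continuous in $\theta$, and the number of inequalities may vary with $\theta$.

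\section{Identification and Continuity}\label{sec:results}

Define
\[
 \Pi_x(\theta)\coloneqq\cH_x\cap\cA_x(\theta)
 \qquad\text{and}\qquad
 \Pi(\theta)\coloneqq\Pi_0(\theta)\times\Pi_1(\theta).
\]
We write $\intr$ for the interior in the metric space $\Fd{x}^2$. The following result contains DMP's Theorem 2.

\begin{theorem}\label{thm:main}
Suppose assumptions \ref{as:nontrivial}--\ref{as:model} hold and that $\cH_0$ and $\cH_1$ are nonempty. Then:
\begin{enumerate}
\item $\Pi(\theta)$ is the identified set for $\bff_Y$;
\item $\{\theta:\Pi(\theta)\ne\emptyset\}=[\underline\theta,1]$ for some $\underline\theta\in[0,1]$;
\item $\Pi$ is continuous on $[\underline\theta,1]$ provided that, for each $x$ and each $\theta>\underline\theta$,
\begin{equation}\label{eq:interior}
 \cA_x(\theta)\cap\intr\cH_x\ne\emptyset.
\end{equation}
\end{enumerate}
\end{theorem}

DMP assume that $\cH_x\cap\cA_x(\theta)$ has nonempty interior, without naming the ambient space. Whether that space is $\Fd{x}^2$ or a larger one, their hypothesis implies \eqref{eq:interior}. So Theorem \ref{thm:main} covers each of these readings.

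The readings differ in substance. The theorem of \citet{LS1985} uses the interior in a normed space. With continuous outcomes, the interior of $\cH_x$ among all pairs of bounded functions is empty, since adding a small constant to a density changes its integral. By contrast, \eqref{eq:interior} holds whenever some $(u_0,u_1)\in\cA_x(\theta)$ satisfies $u_z\ge g_{xz}+\varepsilon$ for $z=0,1$ and some $\varepsilon>0$.

\subsection{Shrinking Toward Independence}

For $\theta>0$, collect the pairs allowed by some strictly smaller sensitivity parameter:
\[
 \cB_x(\theta)\coloneqq\bigcup_{\eta<\theta}\cA_x(\eta).
\]
This set is convex, as a nested union of convex sets. It is dense in $\cA_x(\theta)$, because $\cA_x$ is lhc. The substance of part 3 is that this density survives intersection with $\cH_x$:
\begin{equation}\label{eq:dense}
 \Pi_x(\theta)\subseteq\cl\big(\cH_x\cap\cB_x(\theta)\big).
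\end{equation}

If interiors are taken in a normed space, as in DMP's proof, then \eqref{eq:dense} takes three sentences. Let $\bff\in\Pi_x(\theta)$, let $\bfu$ be interior to $\Pi_x(\theta)$, and let $t\in(0,1)$. The point $(1-t)\bff+t\bfu$ lies in $\cA_x(\theta)$ and is interior to $\cH_x$, so it is a limit of points of $\cH_x\cap\cB_x(\theta)$. Now let $t\downarrow0$.

That argument rescales a full ball around $\bfu$, which \eqref{eq:interior} does not provide. Instead we move in one particular direction that stays within $\Fd{x}^2$. For $\bff=(f_0,f_1)$ and $r\in[0,1)$, let
\[
 \bar\bff\coloneqq\Big(\frac{f_0+f_1}{2},\frac{f_0+f_1}{2}\Big)
 \qquad\text{and}\qquad
 \bff^r\coloneqq r\bff+(1-r)\bar\bff.
\]
The pair $\bff^r$ has the same average as $\bff$, while the gap between its components is multiplied by $r$.

\begin{lemma}[Shrinking]\label{lem:shrink}
Suppose assumptions \ref{as:densities} and \ref{as:model} hold. If $\theta>0$, $\bff\in\cA_x(\theta)$, and $r\in[0,1)$, then $\bff^r\in\cB_x(\theta)$.
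\end{lemma}

For example, DMP's marginal sensitivity model can be written as $|f_1-f_0|\le\frac{\theta}{2-\theta}(f_0+f_1)$, where the lemma is evident. In general, the lemma holds because every constraint bounds the gap by a nonnegative affine function of the average.

To obtain \eqref{eq:dense}, we move an interior point of $\cH_x$ slightly toward $\bar\bff$, and then approach $\bff$ from there along a straight line.

\subsection{Binary Outcomes}

With binary outcomes, $\cH_x$ is a rectangle with sides parallel to the axes, and $\cA_x(\theta)$ contains the diagonal of the unit square. Such sets cannot meet only along an edge of the rectangle. This gives DMP's Theorem 1 without its interior condition.

\begin{corollary}\label{cor:binary}
Suppose the outcome is binary and assumptions \ref{as:nontrivial} and \ref{as:model} hold. Then parts 1 and 2 of Theorem \ref{thm:main} hold, $\Pi(\theta)$ is a closed convex polytope in $[0,1]^4$ for $\theta\ge\underline\theta$, and $\Pi$ is continuous on $[\underline\theta,1]$.
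\end{corollary}

DMP's Corollary 1 deduces continuity of the bounds on $\Prob(Y(x)=1)$ from continuity of $\Pi$, but does not list the interior condition among its hypotheses. The corollary above shows that it need not be added.

\section{Conclusion}\label{sec:conclusion}

We gave a single elementary proof of DMP's identification and continuity theorems. Compactness of one graph yields the falsification point and upper hemicontinuity. Shrinking toward independence yields lower hemicontinuity. The proof requires only an interior point relative to the admissible densities, and no interior condition is needed for binary outcomes.

\appendix
\section{Proofs for Section \ref{sec:results}: Identification and Continuity}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The conditions defining $\Fd{x}$ and $\cH_x$ are preserved by convex combinations and, since $\mu(\cY_x)<\infty$, by uniform limits. Both sets are therefore convex and compact.

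\medskip
\textbf{Claim 1:} Since $Y(x)=Y$ on the event $\{X=x\}$, the density of $Y(x)$ given $Z=z$ is at least $g_{xz}$ almost everywhere. Hence $\bff_Y\in\Pi(\theta)$.

Conversely, let $(f_{xz})_{x,z}\in\Pi(\theta)$. Then
\[
 q_{xz}\coloneqq\frac{f_{xz}-g_{xz}}{\pi(1-x\mid z)}
\]
is a density on $\cY_x$. Draw $(Y,X,Z)$ from its known distribution. If $X=x$, set $Y(x)=Y$. Otherwise draw $Y(x)$ from $q_{xZ}$. Finally, set $Y(x,0)=Y(x,1)=Y(x)$. Given $Z=z$, the density of $Y(x)$ is $g_{xz}+\pi(1-x\mid z)q_{xz}=f_{xz}$. This distribution thus reproduces the data, satisfies the assumptions, and attains the chosen point.

\medskip
\textbf{Claim 2:} The sets $\cH_x$ and the graphs of the $\cA_x$ are closed. So the graph of $\Pi$ is a closed subset of the compact space $[0,1]\times\Fd{0}^2\times\Fd{1}^2$, and its projection $\{\theta:\Pi(\theta)\ne\emptyset\}$ is compact. The projection contains $1$ because $\Pi(1)=\cH_0\times\cH_1$. By monotonicity it equals $[\underline\theta,1]$, where $\underline\theta$ is its minimum.

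\medskip
\textbf{Claim 3:} The graph of $\Pi$ is closed, so $\Pi$ is uhc. For lhc, it suffices to prove \eqref{eq:dense} for each $x$ and each $\theta>\underline\theta$. To see why, let $\theta_n\to\theta$ in $[\underline\theta,1]$ and $\bff\in\Pi_x(\theta)$. If $\theta=\underline\theta$, then $\bff$ lies in every $\Pi_x(\theta_n)$. Otherwise, each point of $\cH_x\cap\cB_x(\theta)$ lies in $\Pi_x(\theta_n)$ for all large $n$, so \eqref{eq:dense} gives $\dist(\bff,\Pi_x(\theta_n))\to0$.

Now fix $x$, $\theta>\underline\theta$, and $\bff\in\Pi_x(\theta)$. Since $\cB_x(\theta)$ is dense in $\cA_x(\theta)$, condition \eqref{eq:interior} yields a point $\bfu\in\cB_x(\theta)\cap\intr\cH_x$. The segment from $\bfu$ to $\bar\bff$ lies in $\Fd{x}^2$, so for some $\delta\in(0,1)$,
\[
 \bfv\coloneqq(1-\delta)\bfu+\delta\bar\bff\in\cH_x.
\]
For $t\in(0,1)$, put $\kappa\coloneqq1-t+t\delta$ and $r\coloneqq(1-t)/\kappa$. Both lie in $(0,1)$, and
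\[
 (1-t)\bff+t\bfv=\kappa\,\bff^r+(1-\kappa)\bfu.
\]
The left side lies in $\cH_x$ by convexity. The right side lies in $\cB_x(\theta)$ by Lemma \ref{lem:shrink} and convexity. Letting $t\downarrow0$ proves \eqref{eq:dense}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Let $m$ and $M$ be the infimum and supremum of $h(y)$ over $h\in\Fd{x}$ and $y\in T_x$. They are finite by compactness. If $m=M$, all pairs agree on $T_x$, so $\bff^r$ satisfies the constraints of $\cA_x(0)$ and we are done. Assume $m<M$.

We first put the constraints in a standard form. For $\bfk=(k_0,k_1)\in\Fd{x}^2$, write $s_\bfk\coloneqq(k_0+k_1)/2$ and $d_\bfk\coloneqq(k_1-k_0)/2$. On $T_x$ we have $|d_\bfk|\le s_\bfk-m$ and $|d_\bfk|\le M-s_\bfk$. Since $s-m$ and $M-s$ span the affine functions of $s$, each constraint defining any $\cA_x(\eta)$ can be written as
\begin{equation}\label{eq:constraint}
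 \gamma\,d_\bfk\le\alpha\,(s_\bfk-m)+\beta\,(M-s_\bfk)\qquad\text{on }T_x.
\end{equation}
Every pair $(h,h)$ satisfies it. Letting $h(y)$ approach $M$, and then $m$, shows that $\alpha,\beta\ge0$. The right side of \eqref{eq:constraint} is therefore at least $(\alpha+\beta)|d_\bfk|$. So a constraint violated by some pair has $\alpha+\beta<|\gamma|$, and we can scale it to have $\gamma=\pm1$ and $\alpha,\beta\in[0,1]$.

Suppose $\bff^r\notin\cB_x(\theta)$. Take $\theta_n\to\theta$ with $\theta_n<\theta$. For each $n$, choose a constraint $(\gamma_n,\alpha_n,\beta_n)$ of $\cA_x(\theta_n)$ that $\bff^r$ violates, scaled as above. Along a subsequence, $\gamma_n=\gamma$ is constant and $(\alpha_n,\beta_n)\to(\alpha,\beta)$. Since $\cA_x$ is lhc, $\bff$ is a limit of pairs in $\cA_x(\theta_n)$, and hence satisfies the limiting constraint $(\gamma,\alpha,\beta)$. For large $n$ we have $\alpha_n\ge r\alpha$ and $\beta_n\ge r\beta$: this is trivial for a zero limit, and follows from $r<1$ for a positive one. Thus, on $T_x$,
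\[
 \gamma_n\,r\,d_\bff\le r\alpha\,(s_\bff-m)+r\beta\,(M-s_\bff)\le\alpha_n(s_\bff-m)+\beta_n(M-s_\bff).
\]
But $s_{\bff^r}=s_\bff$ and $d_{\bff^r}=r\,d_\bff$. So $\bff^r$ satisfies the $n$th constraint, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Identify $\Fd{x}$ with $[0,1]$. Then $\cH_x=I_0\times I_1$, where $I_z\coloneqq[g_{xz}(1),\,1-g_{xz}(0)]$ has length $\pi(1-x\mid z)>0$. In particular $\cH_x\ne\emptyset$, so parts 1 and 2 of Theorem \ref{thm:main} apply. The set $\Pi(\theta)$ is bounded and defined by finitely many weak linear inequalities, so it is a closed convex polytope.

By the proof of Claim 3, continuity follows once \eqref{eq:dense} holds for each $x$ and $\theta>\underline\theta$. If $\Pi_x(\theta)$ is a single point, it equals its nonempty subset $\Pi_x(\underline\theta)$, and \eqref{eq:dense} is immediate.

Otherwise, take two points of $\Pi_x(\theta)$ that differ in some coordinate $z$. Their midpoint $\mathbf w$ has $w_z$ strictly inside $I_z$. Choose $p$ strictly inside $I_{1-z}$. For small $\varepsilon>0$, both coordinates of $(1-\varepsilon)\mathbf w+\varepsilon(p,p)$ are strictly inside their intervals. This point also lies in $\cA_x(\theta)$, which is convex and contains $(p,p)$. Hence \eqref{eq:interior} holds at this $(x,\theta)$, and the proof of Claim 3 gives \eqref{eq:dense}.
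\end{proof}

\end{document}
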